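\documentclass[letterpaper,10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{ex}{Example}

\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\ac}{\mathcal{A}}
\newcommand{\rs}{\mathcal{R}}
\newcommand{\wf}{\mathrm{W}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The Exact Approximation Threshold for Multi-Agent\\ Resource Allocation with Uncertain Diminishing Returns}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Agents in a distributed system seldom know the objective exactly, and they need not agree about it. Existing work optimizes performance within one family of utility designs and one model of error. This paper asks what any efficient protocol can guarantee. We consider welfare that is a sum over resources of monotone functions with diminishing returns. For each resource, each agent knows only a set containing the true function. The sets are arbitrary, provided that single-agent values are bounded away from zero and infinity. Performance is the expected welfare relative to the true optimum, with the truth fixed in advance. For every class of such sets we identify a threshold $\rho$, given by a Poisson ratio. A local design, in which agents randomize and respond to shared resource prices, attains any ratio below $\rho$ at every price-taking equilibrium and within polynomially many rounds of learning. Exceeding $\rho$ is NP-hard and requires exponential communication. When whole concave welfare curves are misjudged by a relative error $\delta$, one explicit design comes arbitrarily close to the optimal ratio $\min\{1-1/e,(1-\delta)/(1+\delta)\}$ for every $\delta$, without knowing $\delta$.
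\end{abstract}

\section{INTRODUCTION}

Sensor coverage, target assignment and many other multi-agent tasks can be posed as the allocation of agents to resources with diminishing returns. A standard way to control such a system is to give each agent a local utility and let the agents reach an equilibrium \cite{mw}. When the objective is known, the best utilities of the usual form can be computed by linear programming \cite{pcm}. For set covering they secure $1-1/e$ of the optimum \cite{gairing}, and it is NP-hard to do better \cite{feige}.

Konda, Chandan and Marden \cite{kcm} dropped the assumption that the objective is known. Each of their agents has its own estimate of each resource, accurate up to a relative error $\delta$. Put $B=(1+\delta)/(1-\delta)$. For set covering they showed that the best price of anarchy in their family of designs falls to $1-e^{-1/B}$. The design attaining it depends on $\delta$, and pure equilibria are assumed to exist. Their result does not say how much of the loss is due to the uncertainty and how much to the family of designs. This leaves two questions:
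\begin{itemize}
\item[--] \emph{For a given description of what the agents know, what is the best guarantee of any efficient protocol?}
\item[--] \emph{Can local utilities attain it when the agents disagree?}
\end{itemize}

We answer both for expected welfare, when the uncertainty is specified separately for each resource. Our main contribution is a formula, \eqref{eq:rho} below, that assigns a number $\rho$ to any set of candidate welfare functions with diminishing returns and with single-agent values bounded away from zero and infinity. Local utilities approach $\rho$. No polynomial-time algorithm exceeds it unless $\mathrm{NP}=\mathrm{RP}$, and no protocol with subexponential communication exceeds it. The uncertainty may concern values, success probabilities, capacities or the shape of a curve, and the agents may be heterogeneous. Our designs differ from those of \cite{kcm} in two ways: agents respond to expected loads under mixed strategies, and they share their prices at each resource. Already for set covering, both changes are needed.

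The closest result under exact knowledge is due to Barman, Fawzi and Ferm\'e \cite{bff}. They attain the Poisson concavity ratio of a known concave curve and prove matching NP-hardness for curves of sublinear growth. Their ratio, a form of the correlation gap \cite{adsy}, is our formula for a set consisting of one curve. Our positive result is a smoothness argument in the sense of \cite{rough}. Our negative results build on Feige's partition systems \cite{feige} and Nisan's use of set disjointness \cite{nisan}. The additional step is to plant many optimal allocations, each suited to a different truth, so that one instance combines lack of information with computational difficulty.

Other work on covering games treats random values with a prior \cite{fpm}, or failures to observe other agents \cite{sb,hcb}. In robust optimization, randomized strategies have been developed for explicit lists of submodular scenarios \cite{ks} and for linear objectives \cite{ks,mjc}. Regret guarantees under interval uncertainty are known for some NP-hard problems with linear costs \cite{gmp,kmn}. Here the objective is nonlinear, there are exponentially or infinitely many scenarios, and each is compared with its own optimum.

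Section~\ref{sec:model} sets out the model. Section~\ref{sec:char} characterizes the optimal guarantee and evaluates it in two cases. Section~\ref{sec:rel} treats relative errors of unknown size. All proofs are in the appendix.

\medskip
\noindent\textbf{Notation.} We write $\N=\{0,1,\dots\}$, $[n]=\{1,\dots,n\}$ and $z^+=\max\{z,0\}$. The unit vectors of $\R^d$ are $\chi_1,\dots,\chi_d$. For $x\in\R^d_{\ge0}$, the vector $P_x$ has independent Poisson coordinates with means $x_1,\dots,x_d$. For a function $w$ on $\N^d$ we put $\bar w(x)=\E\,w(P_x)$.

\section{The Model}\label{sec:model}

There are $n$ agents and a set $\rs$ of $m$ resources. An agent can serve a resource in one of $d$ modes, such as sensor or weapon types, where $d$ is fixed. An action $a_i\in\ac_i$ specifies a vector $a_{i,r}\in\{0,\chi_1,\dots,\chi_d\}$ for each resource $r$. For $d=1$ an action is a subset of $\rs$, as in \cite{kcm}. An allocation $a=(a_1,\dots,a_n)$ has loads $|a|_r=\sum_i a_{i,r}$ and welfare
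\[
\wf(a)=\sum_{r\in\rs}w_r(|a|_r),\qquad \OPT=\max_a\wf(a).
\]
Each $w_r$ is a \emph{welfare function}: a map $w:\N^d\to\R$ with $w(0)=0$ whose increments $w(k+\chi_t)-w(k)$ are nonnegative and nonincreasing in every coordinate of $k$. For $d=1$ this means that $w$ is nondecreasing and concave.

An \emph{uncertainty set} is a nonempty set $\F$ of welfare functions over which the numbers $w(\chi_t)$ are bounded away from zero and infinity. Let $\Z$ be a collection of uncertainty sets. In an instance over $\Z$, agent $i$ holds a set $\F_{i,r}\in\Z$ for each resource and knows only that $w_r\in\F_{i,r}$. Different agents may hold different sets. An algorithm sees the action sets and the uncertainty sets. It has \emph{guarantee} $\gamma$ if its output satisfies $\E\,\wf(a)\ge\gamma\,\OPT$ for every instance and every compatible choice of the true functions. That choice does not depend on the algorithm's random draws.

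\begin{ex}[Uncertain Values]\label{ex:values}
Let $d=1$, and fix a nonzero welfare function $w$ and $\delta\in[0,1)$. An agent with estimate $\hat y>0$ holds the set $\{yw:|\hat y-y|\le\delta y\}$. We call the collection of these sets $\Z_{w,\delta}$. This is the error model analyzed in \cite{kcm}. Set covering is the case $w(k)=\min\{k,1\}$.
\end{ex}

\begin{ex}[Heterogeneous Weapon--Target Assignment]
A target of value $v$, engaged by $k_t$ weapons of each type $t$, yields $v\big(1-\prod_t(1-q_t)^{k_t}\big)$. Any nonempty compact set of parameters $(v,q)$ in $(0,\infty)\times(0,1]^d$ defines an uncertainty set.
\end{ex}

\begin{ex}[Unknown Capacity]\label{ex:cap}
The agents know the value of a unit of work but not how many workers a site can use. With at most $\Lambda$ useful workers, they hold $\F_\Lambda=\{\min\{\cdot,\ell\}:\ell\in[\Lambda]\}$.
\end{ex}

We now describe the utility designs. Agents draw their actions independently from mixed strategies $\sigma=(\sigma_1,\dots,\sigma_n)$. Write $\wf(\sigma)$ for the expected welfare and $x_r=\E|a|_r$ for the expected load. A \emph{mechanism} $\Pi$ assigns to each uncertainty set $\F$, for each $n$, a continuous \emph{quote} $\Pi_\F:[0,n]^d\to\R^d_{\ge0}$. The price of a resource is the average quote, and utilities are sums of prices:
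\begin{equation}\label{eq:util}
p_r=\frac1n\sum_{i}\Pi_{\F_{i,r}},\qquad
\mathrm U_i(a_i;\sigma)=\sum_{r\in\rs}\ip{p_r(x_r)}{a_{i,r}}.
\end{equation}
Any other fixed convex combination of the quotes would serve, such as the average over the agents that can reach $r$. No agent needs to know another's action set.

An \emph{equilibrium} is a profile $\sigma$ in which each $\sigma_i$ is supported on maximizers of $\mathrm U_i(\cdot\,;\sigma)$. This is the price-taking notion used in population games \cite{sandholm}. Equilibria exist by Kakutani's theorem. The \emph{price of anarchy} of $\Pi$ is the largest $\gamma$ such that $\wf(\sigma)\ge\gamma\,\OPT$ at every equilibrium of every instance.

For $d=1$, one can instead give agent $i$ the payoff $\sum_r\int_{x_r-\E a_{i,r}}^{x_r}p_r$. This defines a game over mixed strategies with exact potential $\sum_r\int_0^{x_r}p_r$. Its Nash equilibria exist and, by the first-order conditions, are equilibria in the above sense. Our guarantees therefore apply to them too.

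\section{Characterization of the Optimal Guarantee}\label{sec:char}

For an uncertainty set $\F$, define
\begin{equation}\label{eq:rho}
\rho(\F)=\inf_{(w,K)}\frac{\E\big[\bar w(\E K)\big]}{\E\big[w(K)\big]},
\qquad \rho(\Z)=\inf_{\F\in\Z}\rho(\F).
\end{equation}
The first infimum is over finitely supported random pairs $(w,K)\in\F\times\N^d$ with $\E K\neq0$. In the denominator the load may be correlated with the true function, as it is in an optimal allocation. In the numerator the load has the same mean, but it is Poisson and independent of the truth.

\begin{thm}\label{thm:design}
For every $\Z$ and every $0<\gamma<\rho(\Z)$, there is a mechanism with the following properties.
\begin{enumerate}
\item[(i)] Its price of anarchy is at least $\gamma$.
\item[(ii)] If each agent runs exponential weights on the utilities \eqref{eq:util} for $T$ rounds, the resulting profiles satisfy
\[
\frac1T\sum_{\tau=1}^T\wf(\sigma^\tau)\ge\left(\gamma-n\sqrt{\frac{\ln\max_i|\ac_i|}{2T}}\right)\OPT .
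\]
\end{enumerate}
For $d=1$ one can take, with an empty supremum read as zero,
\begin{equation}\label{eq:quote}
\Pi_\F(x)=\sup_{w\in\F,\ k\in[n],\ k>x}\frac{\big(\gamma w(k)-\bar w(x)\big)^+}{k-x}.
\end{equation}
\end{thm}

Since $|\ac_i|\le(d+1)^m$, playing the profile of a uniformly random round gives guarantee $\gamma-\varepsilon$ after $O(n^2m/\varepsilon^2)$ rounds. Each round exchanges $O(nm)$ numbers, and logarithmically many significant bits suffice for each. The protocol runs in polynomial time whenever the action sets are listed explicitly and the quotes can be evaluated in polynomial time.

The next theorem shows that $\rho$ limits every efficient method, whether or not it is based on utilities.

\begin{thm}\label{thm:hard}
Fix $\Z$ and $\gamma>\rho(\Z)$.
\begin{enumerate}
\item[(i)] Unless $\mathrm{NP}=\mathrm{RP}$, no randomized polynomial-time algorithm has guarantee $\gamma$ on instances with explicitly listed action sets.
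\item[(ii)] Suppose that each agent initially knows only its own action set. For some constant number of agents, every randomized protocol with guarantee $\gamma$ exchanges $2^{\Omega(m)}$ bits in the worst case.
\end{enumerate}
Both statements hold even if all agents hold one fixed set $\F\in\Z$ at every resource.
\end{thm}

Theorem~\ref{thm:design} allows the agents to disagree, while Theorem~\ref{thm:hard} holds when they agree. Thus, once prices are shared, inconsistent knowledge has no worst-case cost beyond that of inaccurate knowledge. For the error model of \cite{kcm}, the threshold reduces to a minimization over three parameters.

\begin{cor}\label{cor:values}
In \eqref{eq:rho} it suffices to consider pairs with at most $d+1$ atoms. In Example~\ref{ex:values}, with $B=(1+\delta)/(1-\delta)$,
\begin{equation}\label{eq:values}
\rho(\Z_{w,\delta})=\inf_{\substack{j,k\in\N,\ j<k\\ 0<s\le1}}
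\frac{(1-s+Bs)\,\bar w\big((1-s)j+sk\big)}{(1-s)\,w(j)+Bs\,w(k)} .
\end{equation}
\end{cor}

The tilted mean $((1-s)w(j)+Bs\,w(k))/(1-s+Bs)$ is the expectile \cite{np} of $w(K)$ at level $(1+\delta)/2$. At $\delta=0$, concavity of $\bar w$ reduces \eqref{eq:values} to the ratio $\inf_{k\ge1}\bar w(k)/w(k)$ of \cite{bff}.

In general, \eqref{eq:values} is at most this ratio (take $s=1$) and at most $1/B$ (take $j=0$, $k=1$, $s\to0$). It can be smaller than both. Let $w(k)=(k+1)/2$ for $k\ge1$, whose ratio at $\delta=0$ is $1-1/(2e)$, and let $1/B=1-1/(2e)$. Then $j=0$, $k=1$ gives $\big(1+(B-\tfrac54)s+O(s^2)\big)/B$, and $B<\tfrac54$.

The threshold also depends on the form of the uncertainty. The curves in Example~\ref{ex:cap} differ by factors as large as $\Lambda$, but only a factor of order $\sqrt\Lambda$ is lost.

\begin{prop}\label{prop:cap}
As $\Lambda\to\infty$, $\rho(\F_\Lambda)=(2-o(1))/\sqrt\Lambda$.
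\end{prop}

\section{Relative Error Results}\label{sec:rel}

We now take $d=1$ and use the general distance introduced in \cite{kcm}, under which an entire curve may be misjudged. Each $w_r$ is an arbitrary nonzero welfare function, and agent $i$ holds an estimate satisfying
\begin{equation}\label{eq:rel}
|\hat w_{i,r}(k)-w_r(k)|\le\delta\,w_r(k)\qquad\text{for all }k\in[n].
\end{equation}
A central concern of \cite{kcm} is that the operator may not know $\delta$. The following quote does not use it. Fix an accuracy $\eta\in(0,1)$, let $\zeta(x)=\min\{1,(x-1+\eta)^+/\eta\}$, and let an agent with estimate $\hat w$ quote
\begin{equation}\label{eq:universal}
\max_{k\in[n]}\frac{\hat w(k)}{D_k(x)},\qquad
D_k(x)=\max\Big\{k+\frac{x}{e-1},\ e\,x\,\zeta(x)\Big\}.
\end{equation}

\begin{thm}\label{thm:universal}
For every $\delta\in[0,1)$ and every instance satisfying \eqref{eq:rel}, the quotes \eqref{eq:universal} satisfy parts (i) and (ii) of Theorem~\ref{thm:design} with
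\[
\gamma=(1-\eta)\min\Big\{1-\frac1e,\ \frac{1-\delta}{1+\delta}\Big\}.
\]
For each $\delta$, any constant guarantee above this minimum is subject to both lower bounds of Theorem~\ref{thm:hard}, already for set covering.
\end{thm}

Over all concave curves, errors up to $\delta=1/(2e-1)\approx0.225$ therefore leave the worst-case guarantee unchanged, and knowledge of $\delta$ cannot improve it. For set covering at $\delta=0.2$, the guarantee approaches $0.632$, compared with $0.487$ for the optimal design of \cite{kcm}. The last result shows that this improvement needs both shared prices and randomization.

\begin{prop}\label{prop:need}
Consider Example~\ref{ex:values}.
\begin{enumerate}
\item[(i)] If each agent $i$ uses its own price $\hat y_{i,r}u(x_r)$ in \eqref{eq:util}, for any function $u\ge0$, then the price of anarchy is at most $\inf_{k\ge1}\bar w(k/B)/w(k)$. For set covering this is $1-e^{-1/B}$.
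\item[(ii)] For set covering, no deterministic polynomial-time algorithm has a constant guarantee above $(e-1)/(e-1+B)$, unless $\mathrm P=\mathrm{NP}$.
\end{enumerate}
\end{prop}

For set covering, both bounds are below $1-1/e$ whenever $\delta>0$.

\section{Conclusion}

We determined the threshold for expected welfare in resource allocation with diminishing returns when each welfare function is known only to lie in a set. The same Poisson ratio governs local utility design, computational hardness and communication. For relative errors in concave curves, one design approaches the threshold at every error level. The results assume that the uncertainty is specified separately for each resource and that the truth is independent of the agents' random draws. Uncertainty that couples resources, and the threshold for deterministic protocols on general uncertainty sets, are left open.

\appendix
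\section*{Appendix}

We use three elementary facts about a welfare function $w$. First, $\partial_t\bar w(x)=\E[w(P_x+\chi_t)-w(P_x)]$. Second, $P_x=\chi_t$ with probability $x_te^{-\|x\|_1}$. Hence
\begin{equation}\label{eq:basic}
0\le\partial_t\bar w(x)\le w(\chi_t),\qquad
\bar w(x)\ge e^{-\|x\|_1}\sum_t x_t\,w(\chi_t).
\end{equation}
Third, for independent $X_i\in\{0,\chi_1,\dots,\chi_d\}$,
\begin{equation}\label{eq:dom}
\E\,w\Big(\sum_iX_i\Big)\ge\bar w\Big(\sum_i\E X_i\Big).
\end{equation}
Indeed, $w(z+k)\le w(z)+\sum_tk_t\big(w(z+\chi_t)-w(z)\big)$, with equality for $k\in\{0,\chi_1,\dots,\chi_d\}$. So replacing one $X_i$ by an independent Poisson vector of the same mean cannot increase the expectation. Replacing all of them gives \eqref{eq:dom}.

Call a function $p$ a \emph{$\gamma$-certificate for $w$} if, for all $x\in[0,n]^d$, $k\in\{0,\dots,n\}^d$ and $t\in[d]$,
\begin{equation}\label{eq:cert}
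\gamma\,w(k)\le\bar w(x)+\ip{p(x)}{k-x},\qquad 0\le p_t(x)\le w(\chi_t).
\end{equation}
These conditions are preserved by convex combinations of prices.

\begin{proof}[Proof of Theorem~\ref{thm:design}]
\emph{Step 1: certificates suffice.} Suppose that each $\Pi_\F$ is a $\gamma$-certificate for every $w\in\F$. Every quote at $r$ is then a certificate for the true $w_r$, and so is $p_r$. Let $a^*$ be optimal. Sum \eqref{eq:cert} over the resources with $k=|a^*|_r$ and apply \eqref{eq:dom}. For every profile $\sigma$ this gives
\begin{equation}\label{eq:smooth}
\gamma\,\OPT\le\wf(\sigma)+\sum_i\Big[\mathrm U_i(a_i^*;\sigma)-\E_{a_i\sim\sigma_i}\mathrm U_i(a_i;\sigma)\Big].
\end{equation}
At an equilibrium each bracket is nonpositive, which proves (i).

Let $p_r^{\max}$ be the coordinatewise maximum of $p_r$, and put $\Gamma_i=\max_{a_i}\sum_r\ip{p_r^{\max}}{a_{i,r}}$. The utilities of agent $i$ lie in $[0,\Gamma_i]$, and $\Gamma_i\le\max_{a_i}\sum_rw_r(a_{i,r})\le\OPT$. Exponential weights, tuned to this range and to $T$, has regret at most $\Gamma_i\sqrt{(T/2)\ln|\ac_i|}$ on every payoff sequence \cite[Theorem 2.2]{cbl}. Averaging \eqref{eq:smooth} over the rounds proves (ii).

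Regarding precision, $w_r(\chi_t)\le\OPT$ for every mode $t$ that some action uses at $r$, and the other loads are exactly zero. Apply \eqref{eq:cert} at the rounded loads and use \eqref{eq:basic}. An absolute error $\xi$ in the loads and a relative error $\xi$ in the prices then change \eqref{eq:smooth} by $O(\xi nmd)\,\OPT$.

\emph{Step 2: a price at each point.} Fix $\F$, and write $\rho=\rho(\F)$ and $M_t=\sup_{w\in\F}w(\chi_t)$. Fix $x$. Given a finitely supported pair $(w,K)$, set $p_t=M_t$ if $\E K_t>x_t$ and $p_t=0$ otherwise. By \eqref{eq:basic}, $\bar w(\E K)\le\bar w(x)+\ip{p}{\E K-x}$ for each $w\in\F$. Therefore
\[
\E\big[\rho\,w(K)-\bar w(x)-\ip{p}{K-x}\big]\le\rho\,\E\,w(K)-\E\,\bar w(\E K)\le0 .
\]
By the minimax theorem, any finitely many of the inequalities
\begin{equation}\label{eq:point}
\rho\,w(k)\le\bar w(x)+\ip{p}{k-x},\qquad w\in\F,\ k\in\N^d,
\end{equation}
have a common solution $p\in\prod_t[0,M_t]$. By compactness, all of them do.

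Next replace $p_t$ by $p'_t=\min\{p_t,\rho M_t\}$. Given $k$, form $k'$ by setting to zero the coordinates in which $p$ was lowered. Increments in coordinate $t$ are at most $M_t$, so
\[
\rho\,w(k)-\ip{p'}{k}\le\rho\,w(k')-\ip{p}{k'}\le\bar w(x)-\ip{p}{x}\le\bar w(x)-\ip{p'}{x}.
\]
Thus $p'$ also satisfies \eqref{eq:point}.

For $w,w'\in\F$, apply \eqref{eq:rho} to the pair equal to $(w',\chi_t)$ with probability $s$ and to $(w,0)$ otherwise. By \eqref{eq:basic}, $\rho\le s+w(\chi_t)/w'(\chi_t)$. Letting $s\to0$ gives $\rho M_t\le w(\chi_t)$. Hence $p'_t\le w(\chi_t)$ for every $w\in\F$.

\emph{Step 3: continuity.} Let $\lambda=\gamma/\rho<1$, and let $p^0$ be the price $p'$ obtained at a point $x^0$. We claim that the constant $\lambda p^0$ satisfies \eqref{eq:cert} near $x^0$ for all $w\in\F$.

If $x^0\ne0$, the first inequality holds at $x^0$ with slack at least $(1-\lambda)\bar w(x^0)$. By \eqref{eq:basic}, this slack is bounded away from zero over $\F$, and the functions $\bar w(x)-\ip{\lambda p^0}{x}$ are uniformly Lipschitz. If $x^0=0$, then $\gamma w(k)\le\ip{\lambda p^0}{k}$, and \eqref{eq:basic} gives $\ip{\lambda p^0}{x}\le\bar w(x)$ whenever $e^{-\|x\|_1}\ge\lambda$. This proves the claim.

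Cover $[0,n]^d$ by finitely many such neighborhoods and combine their constants with a partition of unity. The result is a continuous $\gamma$-certificate for every $w\in\F$.

\emph{Step 4: the case $d=1$.} The quote \eqref{eq:quote} is the least nonnegative price that meets the constraints with $k>x$. It is therefore at most the certificate of Step 3. The remaining constraints survive when the price is lowered, so \eqref{eq:quote} is a certificate.

Put $\eta=\rho-\gamma$. If $k\ge1$ and $k-x\le\eta$, then $\bar w(x)\ge\bar w(k)-\eta w(1)\ge\gamma w(k)$. We may thus replace the denominator in \eqref{eq:quote} by $\max\{k-x,\eta\}$ and let $k$ range over all of $[n]$. The quote is then a supremum of uniformly Lipschitz functions, so it is continuous.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
We may assume $\gamma\le1$. Choose $\F\in\Z$ and a pair $(w,K)$ whose ratio in \eqref{eq:rho} is below $\gamma$. By continuity, its probabilities can be taken rational. Put
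\[
x=\E K,\qquad w^\circ=\E\,w,\qquad V=\E\,w(K),\qquad C=\E\,w^\circ(P_x),\qquad \varepsilon=(\gamma V-C)/8>0 .
\]
All agents will hold $\F$ at every resource. In particular, the distribution of an algorithm's output will not depend on the truth.

\emph{The gadget.} Let $h$ be an integer at least as large as every value of $\|K\|_1$. To draw a \emph{card}, draw $(w,K)$ and then a uniformly random sequence $b_1,\dots,b_h\in\{0,\chi_1,\dots,\chi_d\}$ with sum $K$. By symmetry, $b_j=\chi_t$ with probability $x_t/h$.

As $h\to\infty$, a sum of $h$ independent vectors with this distribution converges in law to $P_x$, with bounded second moments. Since $w^\circ$ grows at most linearly, we can fix $h$ so that the expected value of $w^\circ$ at this sum is at most $C+\varepsilon$. Let $H$ bound $w(k)$ for all $w$ in the support and all $\|k\|_1\le h$. Fix an integer $L\ge hH/\varepsilon$.

For a finite label set $\Sigma$, draw an independent card $(w^z,b^z)$ for each $z\in[L]\times\Sigma$. For a tuple $\mathbf z=(z_1,\dots,z_h)$, define the load $k(\mathbf z)=\sum_jb_j^{z_j}$. Then:
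\begin{enumerate}
\item[(a)] $\E\,w^z(k(z,\dots,z))=V$ for every $z$.
\item[(b)] $\E\,w^\circ(k(\mathbf z))\le C+\varepsilon$ if $z_1,\dots,z_h$ are distinct.
\item[(c)] For every $\mathbf z$ and every $c\in\Sigma$,
\[
\frac1L\sum_{\theta\in[L]}\E\,w^{(\theta,c)}(k(\mathbf z))\le\E\,w^\circ(k(\mathbf z))+\varepsilon .
\]
\end{enumerate}
Properties (a) and (b) hold by construction. For (c), if $(\theta,c)$ does not occur in $\mathbf z$, then $w^{(\theta,c)}$ is independent of $k(\mathbf z)$, and its term equals $\E\,w^\circ(k(\mathbf z))$. At most $h$ terms remain, and each is at most $H$.

Resources will be outcomes of this experiment. We divide all welfare values by the number of resources, and write $\wf^\circ$ for the welfare computed with $w^\circ$ at every resource. Each reduction below will ensure that
\begin{equation}\label{eq:gap}
\wf^\circ(a)\le C+2\varepsilon\ \text{ for all $a$ on no-instances},\qquad
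\E\,\wf^\circ(a)\ge C+4\varepsilon\ \text{ on yes-instances},
\end{equation}
where the expectation is over the output of any algorithm with guarantee $\gamma$. As $\wf^\circ\le H$, on a yes-instance the output exceeds $C+3\varepsilon$ with probability at least $\varepsilon/H$. The value $\wf^\circ(a)$ can be computed to accuracy $\varepsilon/3$ from $a$ and a fixed finite table. Constantly many repetitions therefore distinguish the two cases with one-sided error.

\emph{Part (i).} We use label cover. An instance is a bipartite graph whose right vertices all have the same degree, with a map $\pi_{uv}:\Sigma'\to\Sigma$ on each edge. A labeling satisfies an edge if this map sends the label of the left vertex $u$ to that of the right vertex $v$. For every $\nu>0$ there are fixed alphabets for which it is NP-hard to distinguish fully satisfiable instances from those in which no labeling satisfies more than a fraction $\nu$ of the edges \cite{almss,raz,feige}. Take $\nu=\varepsilon/(h^2H)$.

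Create an agent $(u,j)$ for each left vertex $u$ and each $j\in[h]$, with actions indexed by $[L]\times\Sigma'$. A \emph{test} is a right vertex $v$ together with a sequence $u_1,\dots,u_h$ of its neighbors, with repetitions allowed. Since all probabilities are rational, the gadget can be realized on a uniform probability space of constant size. Give each test its own copy of this space as a set of resources. On these resources, action $(\theta,c')$ of agent $(u_j,j)$ contributes $b_j^z$, where $z=(\theta,\pi_{u_jv}(c'))$. All other agents contribute zero. The construction has polynomial size.

Consider a no-instance and any allocation. For $j\ne j'$, the projected labels in positions $j$ and $j'$ of a uniformly random test agree with probability at most $\nu$. To see this, label each $u$ as agent $(u,j)$ does. Label each $v$ by projecting the label of agent $(u',j')$ for a random neighbor $u'$. The expected fraction of satisfied edges is exactly the agreement probability. So (b) applies to all but a fraction $h^2\nu$ of the tests, and $\wf^\circ(a)\le C+2\varepsilon$.

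Consider a yes-instance, with a satisfying labeling whose right labels are $c_v$. For each $\theta\in[L]$, define a truth by giving the function $w^{(\theta,c_v)}$ to each resource of each test at $v$. These functions all lie in $\F$. If every agent plays $\theta$ with its satisfying label, the welfare under this truth is $V$ by (a). The algorithm's output therefore has expected welfare at least $\gamma V$ under each of the $L$ truths. Averaging over $\theta$ and applying (c) in each test gives $\E\,\wf^\circ(a)\ge\gamma V-\varepsilon$. This proves \eqref{eq:gap}.

\emph{Part (ii).} In promise set disjointness, $h$ players hold nonempty sets $X_1,\dots,X_h\subseteq[N]$ that are either pairwise disjoint or have an element common to all. For fixed $h\ge2$, distinguishing the cases requires $\Omega(N)$ bits of randomized communication, even with broadcast messages \cite{bjks}.

Take $\Sigma=[N]$, and let the resources be $m$ independent outcomes of the gadget. Properties (a)--(c) involve at most $2(LN)^{h+1}$ expectations of variables in $[0,H]$. By Hoeffding's inequality and a union bound, for some $N=2^{\Omega(m)}$ there are $m$ outcomes whose averages are all within $\varepsilon$ of these expectations. Fix such outcomes publicly. Agent $j$ has an action for each $z\in[L]\times X_j$, contributing $b_j^z$.

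If the sets are disjoint, (b) gives $\wf^\circ(a)\le C+2\varepsilon$. If they share $c$, each truth $w^{(\theta,c)}$ has optimum at least $V-\varepsilon$ by (a). Then (c), with two sampling errors, gives
\[
\E\,\wf^\circ(a)\ge\gamma(V-\varepsilon)-3\varepsilon\ge C+4\varepsilon .
\]
So \eqref{eq:gap} holds. The agents can announce their final actions with $O(m)$ further bits and evaluate $\wf^\circ$. The protocol must therefore use $\Omega(N)-O(m)$ bits.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:values}]
Fix a finite support and a mean $x\ne0$. The distributions on this support with $\E K=x$ form a polytope defined by nonnegativity and $d+1$ equations. On it, the ratio in \eqref{eq:rho} is a quotient of linear functions with positive denominator. It is minimized at a vertex, which has at most $d+1$ atoms.

In Example~\ref{ex:values}, scaling lets us take $\F=\{yw:1\le y\le B\}$. The ratio is then $\bar w(x)$ divided by $\E[yw(K)]/\E y$. Suppose that $K$ takes values $j<k$ with probabilities $1-s$ and $s$. The last quotient is largest when $y=1$ at $j$ and $y=B$ at $k$, which gives \eqref{eq:values}. A constant $K$ is covered by $s=1$.
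\end{proof}

In the next two proofs we write $A_k=\E\min\{P_x,k\}/k$ for $k\ge1$. Splitting $P_x$ into $k$ independent Poisson variables of equal mean and counting the nonzero ones gives
\begin{equation}\label{eq:Ak}
A_k\ge1-e^{-x/k}.
\end{equation}

\begin{proof}[Proof of Proposition~\ref{prop:cap}]
Write $w_\ell=\min\{\cdot,\ell\}$. Take $(w_\Lambda,\Lambda)$ with probability $\Lambda^{-1/2}$ and $(w_1,0)$ otherwise. In \eqref{eq:rho} the numerator is at most $2$ and the denominator is $\sqrt\Lambda$. This proves the upper bound.

For the lower bound, fix $\eta\in(0,1)$. For $x>0$ put
\[
\gamma=2(1-\eta)/\sqrt\Lambda,\qquad p=\min\{\gamma,\ (1-\eta)(1-e^{-x})/x\}.
\]
It suffices to show, for large $\Lambda$, that $\gamma w_\ell(k)\le\bar w_\ell(x)+p(k-x)$ for all $\ell,k,x$. Taking expectations at $x=\E K$ then gives $\rho\ge\gamma$. Since $0\le p\le\gamma$, the worst $k$ is $\ell$, so we need
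\[
(\gamma-p)\ell+px\le\bar w_\ell(x).
\]
If $p=\gamma$, this follows from $px\le1-e^{-x}=\bar w_1(x)$. Otherwise $(1-e^{-x})/x<2/\sqrt\Lambda$, so $x\to\infty$ uniformly as $\Lambda\to\infty$. The right side is concave in $\ell$, so we check only $\ell=1$ and $\ell=\Lambda$.

For $\ell=1$ it is enough that $\gamma\le\eta(1-e^{-x})$, which holds for large $\Lambda$. For $\ell=\Lambda$, by \eqref{eq:Ak} it is enough that $\gamma+1/\Lambda\le p+1-e^{-x/\Lambda}$. This is clear for large $\Lambda$ when $x\ge\Lambda^{2/3}$. For smaller $x$, the right side is
\[
(1-o(1))\Big(\frac{1-\eta}{x}+\frac x\Lambda\Big)\ge\frac{2\sqrt{1-\eta}-o(1)}{\sqrt\Lambda},
\]
which exceeds $\gamma+1/\Lambda$ for large $\Lambda$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:universal}]
Put $\kappa=1/(e-1)$, $\beta=1+\kappa=e/(e-1)$ and $B'=\max\{B,\beta\}$. Fix a true curve $w$ and an estimate $\hat w$, and let $v=\hat w/(1+\delta)$. Then $v\le w\le B'v$ on $[n]$. Let $p(x)=\max_{j\in[n]}v(j)/D_j(x)$. This function is continuous, and $0\le p\le w(1)$ since $D_j\ge j$. We will show that
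\begin{equation}\label{eq:goal}
\frac{w(k)}{B'}\le\frac{\bar w(x)}{1-\eta}+p(x)(k-x),\qquad k\in\{0,\dots,n\},\ x\ge0 .
\end{equation}
Then $(1-\eta)p$ is a $\gamma$-certificate for $w$. It differs from the quote \eqref{eq:universal} by a factor common to all agents and resources. Such a factor affects neither the equilibria nor exponential weights tuned to the payoff range. Step 1 of the proof of Theorem~\ref{thm:design} therefore applies.

\emph{Preliminary bounds.} Concavity gives $\bar w(x)\ge w(k)A_k$ for $k\ge1$. With $s=x/k$, we claim that
\begin{align}
A_k&\ge\frac{s}{1+\kappa s}\ge\frac s\beta &&(s\le1),\label{eq:small}\\
A_k&\ge\frac1\beta+\frac{x-k}{ex} &&(s\ge1),\label{eq:large}\\
A_k&\ge s-s^2/3 &&(k\ge2).\label{eq:two}
\end{align}
The function $1/(1-e^{-s})-1/s$ has derivative $s^{-2}-(2\sinh(s/2))^{-2}\ge0$ and equals $\kappa$ at $s=1$. With \eqref{eq:Ak}, this gives \eqref{eq:small}. The inequality $e^s\ge es$ and \eqref{eq:Ak} give \eqref{eq:large}. For $z\in\N$ we have $(z-k)^+\le z(z-1)/(4k-2)$, because $(z-2k)(z-2k+1)\ge0$. Since $\E\,P_x(P_x-1)=x^2$ and $k/(4k-2)\le1/3$ for $k\ge2$, this gives \eqref{eq:two}.

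\emph{The case $k\ge x$.} The case $k=0$ is trivial. If $k=1$ and $x>1-\eta$, then \eqref{eq:small} gives $\bar w(x)\ge(1-\eta)w(1)/\beta$, and \eqref{eq:goal} follows. In all other cases we show that
\begin{equation}\label{eq:up}
1-\beta A_k\le(k-x)/D_k(x).
\end{equation}
If $D_k=k+\kappa x$, this is a rearrangement of \eqref{eq:small}. Otherwise $\zeta(x)>0$, so $x>1-\eta$, $k\ge2$ and $D_k\le ex$. By \eqref{eq:two} it then suffices that
\[
\varphi(s)=\frac{1-s}{e}-s+\beta s^2-\frac{\beta s^3}{3}\ge0\qquad\text{on }[0,1].
\]
We have $\varphi'(s)=\beta\big(e^{-2}-(1-s)^2\big)$. The minimum is therefore $\varphi(1/\beta)=\big(3-(e-1)^2\big)/(3e^2)>0$. This proves \eqref{eq:up}. Hence
\[
w(k)-B'\bar w(x)\le w(k)(1-\beta A_k)\le B'v(k)\frac{k-x}{D_k}\le B'p(x)(k-x),
\]
which implies \eqref{eq:goal}.

\emph{The case $k<x$.} Let $j$ attain the maximum in $p(x)$. It suffices to prove
\begin{equation}\label{eq:down}
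\frac{w(k)}{\beta}+w(j)\frac{x-k}{D_j}\le\bar w(x).
\end{equation}
We first note that
\begin{equation}\label{eq:j}
\frac{z}{\beta j}+\frac{x-z}{D_j}\le A_j\qquad\text{for real }z\in[0,\min\{x,j\}].
\end{equation}
The left side is affine in $z$, so only the endpoints need checking. If $x\le j$, they follow from the two inequalities in \eqref{eq:small}. If $x>j$, then $D_j\ge ex$, and they follow from \eqref{eq:large} and $1/e\le1/\beta$.

Taking $z=0$ proves \eqref{eq:down} for $k=0$. If $k\ge1$, then $x>1$ and $D_j\ge ex$, so \eqref{eq:large} gives
\begin{equation}\label{eq:k}
\frac1\beta+\frac{x-k}{D_j}\le A_k .
\end{equation}
For $j\le k$, multiplying \eqref{eq:k} by $w(k)\ge w(j)$ proves \eqref{eq:down}. For $j>k$, concavity provides $c_1,c_2\ge0$ such that
\[
c_1\min\{\cdot,k\}/k+c_2\min\{\cdot,j\}/j
\]
lies below $w$ and agrees with it at $k$ and $j$. Add $c_1$ times \eqref{eq:k} to $c_2$ times \eqref{eq:j} with $z=k$. The left side becomes that of \eqref{eq:down}, and the right side is $c_1A_k+c_2A_j\le\bar w(x)$. This completes the proof of \eqref{eq:goal}.

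\emph{Optimality.} Set covering instances over $\Z_{w,\delta}$ satisfy \eqref{eq:rel}. For them, the expression in \eqref{eq:values} with $j=0$ and $k=1$ equals $1-1/e$ at $s=1$ and tends to $1/B$ as $s\to0$. Theorem~\ref{thm:hard} now applies.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:need}]
(i) Fix $k\ge1$. Take $g\ge2$ groups of $N$ resources, all of true value $1$, and attach $k$ agents to each group. An agent may select its own group, or any $\lceil N/B\rceil$ resources outside it. Its estimates are $1-\delta$ on its own group and $1+\delta$ elsewhere.

Let every agent choose an outside set uniformly at random. All resources then have the same expected load $k\lceil N/B\rceil/N$. Since $(1+\delta)\lceil N/B\rceil\ge(1-\delta)N$, this is an equilibrium for every $u\ge0$. Each load is binomial, and as $g,N\to\infty$ the expected welfare per resource tends to $\bar w(k/B)$. Sending all agents to their own groups yields $w(k)$ per resource.

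(ii) For every $\varepsilon>0$, it is NP-hard to distinguish set systems in which some $n$ sets cover every element from those in which no $n$ sets cover more than a fraction $1-1/e+\varepsilon$ \cite{feige}. Let each of $n$ agents choose any one set, and let all estimates equal $1$.

Suppose that a full cover exists and that the algorithm covers a fraction $\phi$. Give true value $1/(1+\delta)$ to the covered elements and $1/(1-\delta)$ to the others. The algorithm's ratio is then $\phi/(\phi+B(1-\phi))$. This is continuous and increasing in $\phi$, and it equals $(e-1)/(e-1+B)$ at $\phi=1-1/e$. A larger constant guarantee would force $\phi>1-1/e+\varepsilon$ for some fixed $\varepsilon>0$, which distinguishes the two cases.
\end{proof}

\end{document}
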